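# A Simple Combinatorial Algorithm for the Generalized Circulation Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a generalized network each arc multiplies the flow it carries by a gain. The generalized circulation problem asks for the largest excess at a source node, subject to arc capacities and exact conservation at all other nodes. Goldberg, Plotkin and Tardos proved that this problem has a polynomial-time combinatorial algorithm.

We give a short, self-contained proof of their theorem. Our algorithm sends flow along highest-gain paths without checking how much room the arcs have, and truncates the flow at the end of each scaling phase. On a connected network with $n$ nodes and $m$ arcs, whose integer capacities and rational gains are written with integers at most $B$, it finds an exact optimum in $O(m^2(m+n\log n)\log B)$ arithmetic operations on numbers of $O(m\log B)$ bits. This implies both of the original time bounds.

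*Keywords*: Generalized flow, scaling, combinatorial algorithms.

## 1 Introduction

Suppose that a trader holds several currencies and wants to convert them to dollars. Each exchange has a rate and a limit on its volume. The trader would like to move lots of equal dollar value along the best routes, but a lot may be too large for what remains of some limit. One solution is to book the whole lot anyway and cancel the part above the limit at the end of the day. This is safe provided that the trader pays out of an account only when it can cover the cancellations. In this paper we turn that rule into an algorithm.

The setting is the *generalized circulation problem*. Each arc $e$ of a network has a capacity $u(e)$ and a gain $\gamma(e)$, and it delivers $\gamma(e)$ units for every unit that enters it. Flow must be conserved everywhere except at a source $s$, whose excess is to be maximized. We write $n$ and $m$ for the numbers of nodes and arcs. Capacities are integers, gains are ratios of integers, and $B$ bounds all these integers.

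Goldberg, Plotkin and Tardos [GPT88] gave the first two polynomial combinatorial algorithms for the problem. One calls a strongly polynomial minimum-cost flow algorithm in every iteration, and takes $O(n^2m(m+n\log n)\log n\log B)$ operations on numbers of $O(m\log B)$ bits. The other alternates between canceling flow-generating cycles and augmenting along "fat" paths, that is, paths of large residual capacity. With an extension of dynamic trees it takes $O(n^2m^2\log n\log^2B)$ operations.

Several simpler algorithms followed. Tardos and Wayne [TW98] round the gains, which gives simple augmenting steps but retains cycle canceling. Restrepo and Williamson [RW09] cancel generalized augmenting paths, which require their own search procedure. Végh [Veg17] found a strongly polynomial algorithm, and Olver and Végh [OV20] found a much simpler one. The latter passes to an uncapacitated network, maintains labels for which a complementary feasible flow is known to exist, contracts arcs, and obtains its starting point from a preliminary run. Strongly polynomial algorithms for all linear programs have recently been announced (see [LTF26]), but these are far more involved.

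Two earlier algorithms are closest to ours, and both run in $O(m^2(m+n\log n)\log B)$ time. They differ in how they treat an arc that is too small for the amount being sent. Goldfarb, Jin and Orlin [GJO97] cancel cycles once and then scale Onaga's highest-gain path method [Ona66]. They handle small arcs by keeping excesses on arcs as well as at nodes. Végh [Veg14] needs no cycle canceling, and handles small arcs by imposing complementary slackness on fat arcs only. The other arcs are repaired between phases, using a reserve at each node proportional to its degree. His label updates must therefore take account of both fatness and reserves.

Our algorithm gives small arcs no special treatment: the flow is allowed to overshoot its bounds. It keeps one number per arc and one price per node. There are no arc excesses, fat arcs, rounded gains or contractions, and no flow-generating residual cycles to cancel. Prices come from an unmodified shortest-path computation that depends only on the residual graph and the gains. The main observation is that a reserve is needed only at the moment a node sends flow. What the reserve guarantees, namely that truncation would leave no deficit, does not depend on the prices, so later price changes cannot spoil it. The analysis of the main loop then consists of one invariant (Lemma 4.1) and one count (Lemma 4.2).

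We obtain an exact optimum in $O(m^2(m+n\log n)\log B)$ operations on numbers of $O(m\log B)$ bits. The networks of [GPT88] have $m\le n^2$, so this implies both bounds stated there. The contribution is the simpler proof. The running time equals that of [GJO97, Veg14], is not strongly polynomial, and is worse than Radzik's $O(mn(m+n\log n)\log B)$ [Rad04]. The only network results we use without proof are textbook facts about shortest paths and ordinary maximum flows.

Several ingredients are borrowed. Canonical prices and the final maximum-flow computation come from [GPT88], and our last step is a form of the flow decomposition used there. Sending scaled amounts along highest-gain paths, possibly stopping before the source, follows [EK72, GJO97, Veg17]. The degree-sized reserve and the start from very high prices are from [Veg14]. Olver and Végh [OV20] also give up feasibility to keep complementary slackness exact, although they relax the node constraints, and we use their term "fit". Relaxed capacity bounds appear in cut-canceling algorithms for minimum-cost flow [EM93, SIM00]. To our knowledge, the overshoot-and-truncate rule for generalized flows and its analysis are new.

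Section 2 gives the definitions and a starting solution. Section 3 describes the prices. Section 4 presents and analyzes the scaling algorithm, and Section 5 turns its output into an exact optimum. Section 6 concludes.

## 2 Definitions and Background

We first state the two standard results that we need. We then define the problem and extend the network so that a starting solution is immediate. Paths and cycles are directed and simple, while walks may repeat nodes.

### 2.1 Shortest Paths and Ordinary Flows

The first result is Dijkstra's algorithm with Fibonacci heaps, written with products in place of sums.

**Theorem 2.1** ([FT87]) *Let a directed graph with $n$ nodes and $m$ arcs have arc weights in $(0,1]$. Paths of maximum weight product to a given node, from all nodes that can reach it, can be found in $O(m+n\log n)$ operations.*

For a node set $S$, let $\delta^+(S)$ and $\delta^-(S)$ be the sets of arcs leaving and entering $S$. In the next theorem, a function applied to a set means the sum of its values on that set.

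**Theorem 2.2** ([Gal57, EK72]) *Let a directed graph have a node $s$, integer capacities $c\ge0$, and integer supplies $b(v)$ for $v\ne s$. There is a function $f$ on the arcs with $0\le f\le c$ and net outflow $b(v)$ at every $v\ne s$ if and only if*

$$-c(\delta^-(S))\le b(S)\le c(\delta^+(S))\qquad\text{for every node set } S \text{ with } s\notin S. \tag{1}$$

*In that case one maximum-flow computation finds an integral $f$. On $n$ nodes and $O(m)$ arcs, with $n=O(m)$, it takes $O(nm^2)$ operations on integers bounded by the sum of the absolute values of the data.*

### 2.2 The Generalized Circulation Problem

The input is a directed graph $G=(V,E)$ without loops, a source $s\in V$, positive integer capacities $u$, and positive rational gains $\gamma$. The capacities, and the numerators and denominators of the gains, are at most $B$, where $B\ge2$. Parallel arcs are allowed. We assume that $G$ is connected as an undirected graph and that $n\ge2$, so $1\le n-1\le m$.

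A *flow* is any function $g:E\to\mathbf R$. Its *excess* at $v$ is

$$Ex_g(v)=\sum_{e\text{ enters }v}\gamma(e)g(e)-\sum_{e\text{ leaves }v}g(e).$$

A *pseudoflow* is a flow with $0\le g\le u$. A *generalized circulation* is a pseudoflow with zero excess at every $v\ne s$. It is *optimal* if it maximizes $Ex_g(s)$ among all generalized circulations.

*Remark*: In [GPT88] arcs come in opposite pairs with reciprocal gains, and flows are antisymmetric. To solve such an instance, delete the arcs of capacity zero, compute an optimal $g$ as defined here, and report $g(v,w)-\gamma(w,v)g(w,v)$ on each arc $(v,w)$. Conversely, the positive part of an antisymmetric solution is a solution in our sense. Both maps respect the capacities and preserve all excesses.

Each arc $e=(v,w)$ has a *reverse* $\bar e=(w,v)$ of gain $1/\gamma(e)$. The *residual graph* $G_g$ of a flow $g$ contains $e$ if $g(e)<u(e)$, and contains $\bar e$ if $g(e)>0$. To *send* $x$ units into $e$ is to add $x$ to $g(e)$. To send $x$ units into $\bar e$ is to subtract $x/\gamma(e)$ from $g(e)$. In both cases, sending $x$ units into an arc $a$ lowers the excess at its tail by $x$ and raises the excess at its head by $\gamma(a)x$. The gain $\gamma(P)$ of a walk $P$ is the product of the gains of its arcs. A cycle is *flow-generating* if its gain exceeds 1.

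A *price function* is a function $p:V\to\mathbf R_{\ge0}$ with $p(s)=1$. We think of $x$ units at $v$ as being worth $p(v)x$. The function $p$ *fits* the flow $g$ if

$$\gamma(a)p(w)\le p(v)\qquad\text{for every arc } a=(v,w)\text{ of }G_g. \tag{2}$$

For a pseudoflow this says that an arc $e=(v,w)$ is saturated if $\gamma(e)p(w)>p(v)$, and empty if $\gamma(e)p(w)<p(v)$. An arc $a=(v,w)$ is *tight* if $\gamma(a)p(w)=p(v)>0$. The reverse of a tight arc is tight.

**Lemma 2.3** *If a price function $p$ fits a generalized circulation $g$, then $g$ is optimal.*

*Proof*: Every generalized circulation $g'$ satisfies

$$Ex_{g'}(s)=\sum_{v\in V}p(v)Ex_{g'}(v)=\sum_{e=(v,w)\in E}g'(e)\bigl(\gamma(e)p(w)-p(v)\bigr).$$

The choice $g'=g$ maximizes each term of the last sum over $0\le g'(e)\le u(e)$. ∎

### 2.3 The Extended Network

Let $L$ be twice the product of the numerators and denominators of all the input gains. Then $\log L=O(m\log B)$, and every path of input arcs has gain less than $L$. For each $v\ne s$, add a *supply arc* $(s,v)$ of gain $1/L$ and capacity $mBL$. From now on we work in this *extended network*, while $m$ still counts the input arcs. Let $d(v)$ be the number of arcs entering or leaving $v$. There are at most $2m$ arcs, so $\sum_v d(v)\le4m$. Also $d(v)\ge1$ for every $v$.

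The *initial prices* are $p(s)=1$ and $p(v)=L$ for $v\ne s$. The *initial flow* saturates each arc $e=(v,w)$ with $\gamma(e)p(w)\ge p(v)$ and leaves the other arcs empty. These prices fit this flow. Each supply arc is saturated and delivers $mB$ units, which is at least the total capacity leaving its head. Hence the initial flow satisfies

$$0\le Ex_g(v)\le 2mB^2\qquad\text{for all } v\ne s. \tag{3}$$

The supply arcs are too expensive to be used in the final solution.

**Lemma 2.4** *If a price function $p$ fits a generalized circulation $g$ of the extended network, then every supply arc is empty, and $g$ is optimal for the input network.*

*Proof*: By (2), every arc $e=(x,y)$ with positive flow has $p(x)\le\gamma(e)p(y)$. Suppose that the supply arc $(s,v)$ has positive flow, so that $p(v)\ge L$. Let $S$ be the set of nodes reachable from $v$ along input arcs with positive flow. If $P$ is such a path from $v$ to $w$, then $L\le p(v)\le\gamma(P)p(w)$, and so $p(w)>1$. Hence $s\notin S$, and all arcs leaving $S$ are empty.

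Expand $\sum_{w\in S}p(w)Ex_g(w)$ arc by arc. An arc $e=(x,y)$ inside $S$ contributes $g(e)(\gamma(e)p(y)-p(x))\ge0$. Arcs entering $S$ contribute non-negative amounts, and the supply arc $(s,v)$ contributes a positive amount. The sum is therefore positive, contradicting conservation. Optimality follows from Lemma 2.3. ∎

## 3 Canonical Prices

The *canonical price* of $v$ with respect to a flow $g$ is the highest gain of a path from $v$ to $s$ in $G_g$, or 0 if there is no such path. This section records the standard properties of these prices.

Suppose that $p$ fits $g$. Applying (2) along a residual walk $P$ from $v$ to $w$ gives

$$\gamma(P)p(w)\le p(v). \tag{4}$$

In particular, no flow-generating residual cycle passes through a node of positive price.

**Lemma 3.1** *Let $p$ fit $g$, and let $p'$ be the canonical prices.*

1. *$p'$ is a price function that fits $g$, and $p'\le p$. Every arc of a highest-gain residual path to $s$ is tight for $p'$.*
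2. *Given $p$, the prices $p'$ and corresponding paths can be computed in $O(m+n\log n)$ operations.*
3. *Each $p'(v)$ is an integer multiple of $L^{-1}$. If $p'(v)>0$, then $1/p'(v)$ is an integer multiple of $L^{-2}$.*

*Proof*: Taking $w=s$ in (4) shows that $p'\le p$, and that $p$ is positive on all nodes that can reach $s$. Removing a cycle from a residual walk to $s$ therefore cannot lower its gain. So $p'(v)$ is also the highest gain of a residual *walk* from $v$ to $s$. This gives (2) for $p'$, with equality along highest-gain paths.

For the second statement, apply Theorem 2.1 to the residual graph on the nodes with $p>0$, giving the arc $a=(v,w)$ the weight $\gamma(a)p(w)/p(v)\le1$. A path $P$ from $v$ to $s$ then has weight product $\gamma(P)/p(v)$.

Finally, a path to $s$ uses each input arc at most once, in one of its two directions. Apart from these it can contain only one reversed supply arc, as its last arc. Its gain is thus $i/j$ or $Li/j$, where $i$ and $j$ divide $L$. ∎

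**Lemma 3.2** *Suppose that $p$ fits $g$ and that $G_g$ has no flow-generating cycle. Both properties survive any change of $g$ on tight arcs.*

*Proof*: Every new residual arc is tight, so (2) still holds. Every new residual cycle contains such an arc, and hence a node of positive price. By (4) its gain is at most 1. ∎

## 4 The Overshoot Algorithm

The algorithm maintains a flow $g$, a price function $p$, and a scale $\Delta>0$. The flow on an arc may be negative or may exceed the capacity. The *truncation* of $g$ is the pseudoflow

$$[g](e)=\min\{u(e),\max\{0,g(e)\}\}.$$

Since capacities are positive, $g$ and $[g]$ have the same residual graph.

Flow moves in lots worth $\Delta$. The *level* of a node $v\ne s$ is the number of whole lots it holds beyond one for each incident arc:

$$\ell(v)=\left\lfloor \frac{p(v)Ex_g(v)}{\Delta}\right\rfloor-d(v).$$

We start with the initial flow and prices of Section 2.3 and with $\Delta=\Delta_0=2mB^2L$. We repeat the phase of Figure 1 until $\Delta\le1/(24mL^2)$.

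> **Step 1** Replace $p$ by the canonical prices. If no node has positive level, go to Step 3.
>
> **Step 2** Choose $v\ne s$ with $\ell(v)>0$, and a highest-gain residual path from $v$ to $s$. Let $w$ be the first node on it such that $w=s$ or $\ell(w)<0$. Send $\Delta/p(x)$ units into each arc $(x,y)$ of the part from $v$ to $w$, ignoring the bounds on the flow. Go to Step 1.
>
> **Step 3** Replace $g$ by $[g]$ and $\Delta$ by $\Delta/2$.

Figure 1: One phase of the Overshoot algorithm.

A node of positive level has positive price, so the path in Step 2 exists. Its arcs are tight, so on each of them the amount sent and the amount delivered are both worth $\Delta$. An execution of Step 2, which we call an *augmentation*, therefore lowers $\ell(v)$ by 1, raises $\ell(w)$ by 1 if $w\ne s$, and changes no other level.

### 4.1 Analysis of a Phase

The following lemma says that the overshoot on an arc is worth at most one lot at either end, and that truncation never leaves a negative excess outside the source.

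**Lemma 4.1** *The following statements hold initially and after every step.*

1. *$p$ fits $g$, and $G_g$ has no flow-generating cycle.*
2. *Every arc $e=(x,y)\in E$ satisfies $\max\{p(x),\gamma(e)p(y)\}\cdot|g(e)-[g](e)|\le\Delta$.*
3. *$Ex_{[g]}(x)\ge0$ for every $x\ne s$.*

*Proof*: Note first that statement 2, summed over the arcs at a node $x$, gives

$$p(x)\,\bigl|Ex_g(x)-Ex_{[g]}(x)\bigr|\le d(x)\Delta. \tag{5}$$

Initially $g=[g]$ and all prices are positive, so the statements follow from (3) and (4). Step 1 preserves them, because by Lemma 3.1 the new prices fit $g$ and are no higher than the old ones. Step 3 preserves them, because it changes neither $G_g$ nor $[g]$, and it makes $g=[g]$.

Consider Step 2. Statement 1 follows from Lemma 3.2. For statement 2, let $e=(x,y)$ be an arc whose flow changes. It is tight, so the change is $\pm\varepsilon$ with $\varepsilon=\Delta/p(x)$, and the statement reads $-\varepsilon\le g(e)\le u(e)+\varepsilon$. This remains true, because $g(e)$ is increased only when it is below $u(e)$ and decreased only when it is above 0.

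For statement 3, let $x$ be a node that sent flow. After the augmentation $\ell(x)\ge0$, that is, $p(x)Ex_g(x)\ge d(x)\Delta$. Since $p(x)>0$, inequality (5) gives $Ex_{[g]}(x)\ge0$. The last node $w$ only received flow. Truncation is monotone on each arc, so $Ex_{[g]}(w)$ did not decrease. No other node is affected. ∎

### 4.2 Bounding the Number of Augmentations

**Lemma 4.2** *At the beginning and at the end of every phase, $g$ is a pseudoflow and, for the current $\Delta$,*

$$0\le p(v)Ex_g(v)<6d(v)\Delta\qquad\text{for all } v\ne s. \tag{6}$$

*Each phase makes at most $20m$ augmentations.*

*Proof*: The lower bound is part of Lemma 4.1. The upper bound holds initially by (3). Just before Step 3 no level is positive, so $p(v)Ex_g(v)<(d(v)+1)\Delta$. By (5), truncation leaves this value below $(2d(v)+1)\Delta\le3d(v)\Delta$. Halving $\Delta$ gives (6).

Let $\Phi$ be the sum of the positive levels. By (6), a phase begins with $\Phi\le5\sum_vd(v)\le20m$. Step 1 does not increase $\Phi$, since prices do not rise and only nodes with positive excess can have positive level. An augmentation lowers one positive level by 1, and can raise only a level that was negative. Levels are integers, so it lowers $\Phi$ by 1. ∎

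**Theorem 4.3** *The Overshoot algorithm performs $O(m^2(m+n\log n)\log B)$ operations on numbers of $O(m\log B)$ bits. It ends with a pseudoflow $g$ and its canonical prices $p$, which satisfy the statements of Lemma 4.1 and*

$$\sum_{v\ne s}p(v)Ex_g(v)<L^{-2}. \tag{7}$$

*Proof*: By (6), the sum is less than $24m\Delta\le L^{-2}$. The final prices are canonical because Step 3 does not change the residual graph. The number of phases is $K=\lceil\log_2(24mL^2\Delta_0)\rceil=O(m\log B)$. By Lemmas 3.1 and 4.2, each phase takes $O(m(m+n\log n))$ operations.

By Lemma 3.1, positive prices are multiples of $L^{-1}$ and are at most $L$. Each label in a shortest-path computation is the gain of a path divided by a price. A flow value starts as an integer, and is either reset to an integer or changed by some $\Delta/p(x)$. It is therefore always a multiple of $2^{-K}L^{-2}$, and it stays within $\Delta_0L$ of the interval $[0,u(e)]$. All these numbers, and hence the excesses, have $O(m\log B)$ bits. ∎

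## 5 Obtaining an Exact Solution

It remains to remove the excesses left at nodes other than $s$. The prices $p$ now stay fixed. By (7), the excesses at nodes of positive price are tiny, and we remove them with one maximum-flow computation. The excesses at nodes of price zero may be large, and we remove them by withdrawing the flow that creates them.

### 5.1 Nodes of Positive Price

**Lemma 5.1** *One maximum-flow computation changes the output of the Overshoot algorithm, on tight arcs only, into a pseudoflow $g_0$ with zero excess at every $v\ne s$ of positive price. The values of $g_0$ are multiples of $2^{-K}L^{-4}$.*

*Proof*: Consider the graph on $V$ formed by the tight arcs of $E$. For such an arc $e=(v,w)$, put $c(e)=p(v)u(e)$ and $f(e)=p(v)g(e)$. For $v\ne s$, let $b(v)$ be $p(v)$ times the contribution of the non-tight arcs to $Ex_g(v)$. Whatever the flows on the tight arcs are, we have

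$$p(v)Ex_g(v)=b(v)-(\text{net outflow of } f\text{ at }v). \tag{8}$$

A non-tight arc with an end of positive price is either empty or saturated. Since prices and gains are multiples of $L^{-1}$, all values of $b$ and $c$ are multiples of $L^{-2}$.

Let $S\subseteq V-s$. The net outflow of $f$ from $S$ lies between $-c(\delta^-(S))$ and $c(\delta^+(S))$. By (8), and because the terms of (7) are non-negative, this outflow differs from $b(S)$ by less than $L^{-2}$. So each inequality of (1) holds up to an error smaller than $L^{-2}$. Both of its sides are multiples of $L^{-2}$, so it holds exactly.

Theorem 2.2, applied to $L^2b$ and $L^2c$, now gives a function $f_0$ with $0\le f_0\le c$ and net outflows $b$, whose values are multiples of $L^{-2}$. Put $g_0(e)=f_0(e)/p(v)$ on each tight arc $e=(v,w)$, and $g_0=g$ elsewhere. The claims follow from (8) and Lemma 3.1. ∎

By Lemma 3.2, $p$ fits $g_0$ and $G_{g_0}$ has no flow-generating cycle. The reverse of a cycle of arcs with positive flow is residual, so every such cycle has gain at least 1. No tight arc meets a node of price zero, so these nodes still have non-negative excess.

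### 5.2 Nodes of Price Zero

Set $g=g_0$ and number the arcs. The *leading arc* of a node is its lowest-numbered entering arc with positive flow. Take the nodes $v\ne s$ one at a time, and repeat the operation of Figure 2 for as long as $Ex_g(v)>0$.

> **Step 1** Walk backward from $v$ along leading arcs until a node $x$ repeats. This gives a cycle $C$ through $x$ and a path $P$, possibly trivial, from $x$ to $v$.
>
> **Step 2** Let $q$ be the flow that sends one unit from $x$ around $C$, and sends the surplus $\gamma(C)-1$ from $x$ along $P$. Subtract from $g$ the largest multiple of $q$ that keeps $g\ge0$ and $Ex_g(v)\ge0$.

Figure 2: One withdrawal at a node $v$.

**Lemma 5.2** *The withdrawals take $O(nm)$ operations in total, on fractions that have $O(m\log B)$ bits in lowest terms. They produce a generalized circulation that $p$ fits.*

*Proof*: We maintain that $0\le g\le g_0$, that $p$ fits $g$, and that $0\le Ex_g\le Ex_{g_0}$ outside $s$. A node $v\ne s$ with positive excess then has price zero. If an arc with positive flow enters a node of price zero, then by (2) its tail also has price zero. So the walk stays among nodes of price zero, and avoids $s$. Each node on it has non-negative excess, and has positive excess or positive outflow. It therefore has a leading arc, and Step 1 is well defined.

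Since $\gamma(C)\ge1$, we have $q\ge0$. The excess of $q$ is $(\gamma(C)-1)\gamma(P)\ge0$ at $v$ and zero elsewhere. Only arcs between nodes of price zero change, so the three properties are preserved. Each withdrawal takes $O(n)$ operations, and either empties an arc for good or finishes the node $v$. Updating the leading arcs takes $O(m)$ operations overall. This proves everything except the bound on the size of the numbers.

For that bound, consider the state after a withdrawal at $v$. Call a node *settled* if its excess is zero or equals its excess under $g_0$. All nodes except possibly $v$ are settled. Call an arc *partial* if $0<g(e)<g_0(e)$. We show that the excess equations at the settled nodes determine the flows on the partial arcs.

A partial arc is the leading arc of its head, so at most one partial arc enters each node. Each connected component of the partial arcs is thus a tree or contains exactly one cycle, which is directed. We need two facts.

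- *Such a cycle does not have gain 1.* In the last withdrawal that changed one of its arcs, all its arcs were leading, so it was the cycle $C$. Had its gain been 1, that withdrawal would have emptied one of its arcs.
- *If $v$ is not settled, its component is a tree.* In this case the latest withdrawal emptied an arc of the walk. Following partial arcs backward from $v$ therefore ends at a node that no partial arc enters.

A settled node that meets only one undetermined partial arc determines the flow on that arc. Applying this repeatedly leaves only the cycles, all of whose nodes are settled. The equations around a cycle of gain other than 1 have a unique solution.

The partial flows are thus the unique solution of a linear system in at most $n$ unknowns. Its right-hand sides are multiples of $2^{-K}L^{-5}$ and have $O(m\log B)$ bits. Partial arcs avoid $s$, so they are input arcs. After each column is multiplied by the denominator of its gain, it has at most two non-zero entries, which are integers of absolute value at most $B$. All subdeterminants are then at most $(2B)^n$ in absolute value, and Cramer's rule shows that the flows have $O(m\log B)$ bits over a common denominator. The same bound follows for the excesses and for the numbers used in the next withdrawal. ∎

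We can now prove the theorem of Goldberg, Plotkin and Tardos, with the running time stated in the introduction.

**Theorem 5.3** *Consider a connected network with $n\ge2$ nodes and $m$ arcs, whose integer capacities and positive rational gains are written with integers at most $B$, where $B\ge2$. The Overshoot algorithm, followed by the procedures of Lemmas 5.1 and 5.2, finds an optimal generalized circulation in $O(m^2(m+n\log n)\log B)$ arithmetic operations on numbers of $O(m\log B)$ bits.*

*Proof*: The result is a generalized circulation of the extended network that $p$ fits. By Lemma 2.4 it is an optimal generalized circulation of the input network. Theorem 4.3 bounds the cost of the phases. The maximum-flow computation takes $O(nm^2)$ operations on integers of $O(m\log B)$ bits. The withdrawals take $O(nm)$ operations on fractions, or $O(nm^2\log B)$ integer operations if each fraction is reduced by Euclid's algorithm. Since $n\le m+1$, these costs are within the stated bound. ∎

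## 6 Conclusions

We have shown that the generalized circulation problem can be solved exactly by $O(m^2\log B)$ shortest-path computations, one maximum-flow computation, and a final withdrawal of unused flow. The argument rests on the fact that prices never rise. An overshoot that is worth at most one lot when it is created never becomes worth more. A node that holds one lot per incident arc after it sends flow can therefore afford the truncation at the end of the phase.

Contraction of arcs is what gives the faster bound of [Rad04] and the strongly polynomial bounds of [Veg17, OV20]. We leave open whether overshooting also shortens those proofs. Our argument does not treat arc costs.
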